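# When does a pruned tree stay small? A dichotomy for the optimal control of scalar conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming on a tree avoids a grid in the state space, but it is practical only if pruning stops the exponential growth of the tree. For convection-dominated PDEs this cannot be deduced from a low-rank approximation, because moving shocks have none.

We study the pruned tree with $N$ time steps for periodic scalar conservation laws in any space dimension, with analytic data and with additive and bilinear controls. Without viscosity, its size is quasi-polynomial in $N$ for all such data if and only if every directional component of the flux $f$ is convex or concave. If in addition $f''$ never vanishes, a quasi-polynomial bound holds uniformly in the viscosity $\sigma\in[0,1]$. This covers the two-dimensional viscous Burgers equation. For every flux that fails the criterion, a suitable sinusoidal datum and one scalar control force $\exp(c\sqrt N)$ nodes when $\sigma\le cN^{-2}$.

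**Keywords:** optimal control, dynamic programming, tree structure, pruning, conservation laws, vanishing viscosity, metric entropy.

## 1. Introduction

Dynamic programming yields globally optimal controls, but for a PDE it takes place in a state space too large for a grid. The tree structure algorithm (TSA) of Alla, Falcone and Saluzzi [1] works instead on the states reached by sequences of discrete controls. Nearby states are merged. With tolerance $\Delta t^2$, this pruning preserves first-order accuracy [2].

Alla and Saluzzi [3] combined the TSA with proper orthogonal decomposition (POD) to control nonlinear PDEs. Their second test is a two-dimensional Burgers equation with small viscosity and a bilinear control. With three control values, pruning removed about four fifths of the tree.

Their theory does not explain this regime. The constant in their error estimate is exponential in the Lipschitz constant of the semidiscrete dynamics. The estimate also contains the POD tail, and linear spaces approximate moving fronts only at an algebraic rate [4]. It gives no bound on the size of the pruned tree. Kirsten and Saluzzi [5] later analysed this size for special structures and identified its growth for general nonlinear problems as a main shortcoming of the method.

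We determine which fluxes admit effective pruning. Call $f:\mathbb R\to\mathbb R^d$ *directionally convex* if $e\cdot f$ is convex or concave for every $e\in\mathbb R^d$. For periodic analytic data, additive and bilinear controls, and $N$ time steps, we prove the following.

1. For every flux, and for Lipschitz costs that are convex in the control, the pruned TSA has error $O(1/N)$ uniformly in the viscosity. The nodes must be computed to the accuracy of the pruning tolerance.
2. If $f$ is directionally convex, the inviscid tree has at most $\exp(C\log^{d+1}N)$ nodes.
3. If moreover $f''$ never vanishes, the tree has at most $\exp(C\log^\kappa N)$ nodes for all $\sigma\in[0,1]$. The constants $C,\kappa$ depend on the data but not on $\sigma$.
4. If $f$ is not directionally convex, there are data for which the tree has at least $\exp(c\sqrt N)$ nodes whenever $\sigma\le cN^{-2}$. Any deterministic method of the same accuracy that evaluates a general Lipschitz final cost pointwise needs comparably many evaluations.

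These statements follow from bounds on the metric entropy of the reachable set. For bounded initial data and uniformly convex flux in one dimension, the entropy of the solution set is of order $1/\varepsilon$ [6, 7]. See [8] for other fluxes and [9] for numerical solutions. Such bounds give no gain over the unpruned tree. Analytic data do not obviously help, since the controls are only measurable and shocks form. Indeed, statement 4 holds because a shock can write the history of the control into the solution.

Statement 3 is the hardest, as no Cole–Hopf formula is available. Expansions of viscous solutions are known near shock formation and other generic singularities [10, 11]. We need accuracy far below the viscous scale at every singularity that a control can produce, however degenerate. The proof uses three existing ideas:

- the $\sigma|\log\sigma|$ rate for uniformly convex Hamilton–Jacobi equations [12, 13], which we prove for our degenerate Hamiltonian by a barrier argument;
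- the derivation of regularity from a parameter-dependent change of variables [14];
- the parametrization theorem of Binyamini and Novikov [15].

Section 2 describes the problem and the algorithm. Section 3 states the entropy theorem and proves its inviscid part. Sections 4 and 5 prove the viscous bound and the lower bound. Section 6 derives the results on the tree, and Section 7 concludes.

## 2. The optimal control problem

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ we consider

$$
y_t+\operatorname{div}f(y)=\sigma\Delta y+b(x,u(t))+a(u(t))\,y,\qquad y(0)=y_0, \tag{1}
$$

for $0\le t\le T$ and $\sigma\in[0,1]$. For $\sigma=0$ we take the entropy solution. Our standing assumptions are:

- the controls are measurable, with values in a compact convex subset $U$ of a Euclidean space;
- $f$ is real analytic, $a$ and $b$ are affine in $u$, and $b$ is real analytic in $x$;
- $y_0$ belongs to the set $\mathcal Y$ of real periodic functions that are holomorphic and bounded by $R_0$ in $|\operatorname{Im}x|<r_0$.

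The value is

$$
v(y_0)=\inf_u\Big\{\int_0^T\ell(y(t),u(t))\,dt+g(y(T))\Big\}.
$$

We assume that $\ell$ and $g$ are Lipschitz on bounded subsets of $L^\infty$, with respect to $u$ and the $L^1$ norm of $y$, and that $\ell$ is convex in $u$. The quadratic cost in [3] satisfies these assumptions.

Constants $C,c>0$ may depend on $d,f,a,b,U,T,r_0,R_0,\ell,g$. They never depend on $\sigma$, $u$ or $y_0$.

We use the following classical facts [16, 17]. Solutions satisfy $|y|\le B$ and $\mathrm{TV}(y(t))\le C$. If $\tilde y$ solves (1) with an additional source $r$, then

$$
\|y(t)-\tilde y(t)\|_1\le e^{C(t-t')}\Big(\|y(t')-\tilde y(t')\|_1+\int_{t'}^t\|r\|_1\Big). \tag{2}
$$

A change of the flux by $\eta$ in $C^1$ changes the solution by $O(\eta)$ in $L^1$. Finally, the viscous and inviscid solutions satisfy

$$
\|y^\sigma(t)-y^0(t)\|_1\le C\sqrt\sigma. \tag{3}
$$

**Lemma 2.1.** *We have $\|y(t)-y(t')\|_1\le C|t-t'|$. If $\bar u$ is obtained by averaging $u$ over time steps of length $\Delta t$, the corresponding solution satisfies $\|y(t)-\bar y(t)\|_1\le C\Delta t$.*

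*Proof.* By (3) we may take $\sigma>0$. The function $w=\sigma\Delta y-\operatorname{div}f(y)$ satisfies

$$
w_t+\operatorname{div}(f'(y)w)-\sigma\Delta w=aw+O(1+|\nabla y|).
$$

Hence $\|w\|_1\le C$, which proves the first claim.

For the second, put

$$
\alpha=\exp\int_0^t(a(\bar u)-a(u)),\qquad \beta=\int_0^t(b(x,u)-b(x,\bar u)).
$$

Then $|\alpha-1|+\|\beta\|_{C^2}\le C\Delta t$. The function $\tilde y=\alpha y-\beta$ solves (1) with control $\bar u$ and additional source

$$
\alpha(f'(\tilde y)-f'(y))\cdot\nabla y-f'(\tilde y)\cdot\nabla\beta+\sigma\Delta\beta+(\alpha-1)b(x,u)+a(\bar u)\beta .
$$

This is $O(\Delta t)$ in $L^1$, so (2) applies. ∎

### 2.1. The pruned tree

Let $\Delta t=T/N$ with $N\ge2$, let $\varepsilon_{\mathcal T}=\Delta t^2$, and let $U_N\subset U$ be a finite $\Delta t$-net. A node at level $n$ consists of $n$ controls from $U_N$ and a computed state at time $n\Delta t$. Any PDE solver may be used, provided the computed state is bounded by $B$ and lies within $\varepsilon_{\mathcal T}/4$ of the exact one in $L^1$.

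The root is $y_0$. The children of the retained nodes are examined in any order. A child within $L^1$ distance $\varepsilon_{\mathcal T}$ of a retained node of its level is discarded, and its edge is redirected to that node. Otherwise it is retained.

Let $\mathcal T$ be the set of retained nodes, and write $\zeta^u$ for the successor of $\zeta$ under $u$. The numerical value is defined by

$$
V^N(\zeta)=g(\zeta),\qquad V^n(\zeta)=\min_{u\in U_N}\{\Delta t\,\ell(\zeta,u)+V^{n+1}(\zeta^u)\}.
$$

## 3. The size of the reachable set

Let $\mathcal R_\sigma$ be the set of all states of (1), over all $t\le T$, all $y_0\in\mathcal Y$ and all controls. Let $H(\mathcal R,\varepsilon)$ be the logarithm of the least number of $L^1$ balls of radius $\varepsilon$ that cover $\mathcal R$.

**Theorem 3.1.** *Under the assumptions of Section 2, the following hold for small $\varepsilon$.*

*(i) If $f$ is directionally convex, then $H(\mathcal R_0,\varepsilon)\le C\log^{d+1}(1/\varepsilon)$.*

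*(ii) If also $f''(y)\neq0$ for all $y$, there is $\kappa$, depending on the same data as $C$, such that*

$$
H\Big(\bigcup_{0\le\sigma\le1}\mathcal R_\sigma,\ \varepsilon\Big)\le C\log^\kappa(1/\varepsilon).
$$

*(iii) Suppose $f$ is not directionally convex, and take a scalar control with $b=u$ and $a=0$. There are an interval $U$, a time $T$ and a datum $y_0=c_1+c_2\sin(2\pi k\cdot x)$ such that, for every $\sigma\le c\varepsilon^2$, at least $\exp(c\varepsilon^{-1/2})$ final states are pairwise more than $\varepsilon$ apart in $L^1$.*

The exponent in (i) is optimal, because $\mathcal Y$ itself has entropy of that order [18].

### 3.1. Reduction to a potential

Suppose two values of $f''$ are not nonnegative multiples of a common vector. Then their scalar products with some $e$ have opposite strict signs. Consequently $f$ is directionally convex exactly when

$$
f(y)=f_0+f_1y+h(y)e,\qquad |e|=1,\quad h''\ge0.
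$$

Assume this throughout the proofs of (i) and (ii). By Lemma 2.1 it suffices to consider piecewise constant controls.

Translate $x$ by $f_1t$, rotate $e$ to the first axis, and divide $y$ by $\exp\int_0^ta(u)$. Recording this last factor adds only $O(\log(1/\varepsilon))$ to the entropy. With $x=(x_1,z)$, the equation becomes

$$
y_t+\partial_1h(t,y)=\sigma\Delta y+b(t,x).
$$

Set $\varphi_0=\int_0^{x_1}y_0$ and $W=\int_0^{x_1}b$. Then $y=\partial_1\varphi$, where

$$
\varphi_t+h(t,\partial_1\varphi)=\sigma\Delta\varphi+W,\qquad\varphi(0)=\varphi_0. \tag{4}
$$

In a fixed complex strip, $\varphi_0$ and $W$ are holomorphic, are $O(1+|x_1|)$, and have bounded $x_1$-derivatives.

Let $K$ be a closed cube containing a unit neighbourhood of a period cell. Compare $y$ with its averages along segments in the first direction. The variation bound then gives, for any two solutions,

$$
\|y-\tilde y\|_1\le C\|\varphi-\tilde\varphi\|_{L^\infty(K)}^{1/2}. \tag{5}
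$$

It is therefore enough to cover the potentials in the uniform norm.

If $h_{pp}>0$, we may modify $h(t,p)$ for large $|p|$ so that it is uniformly convex, without changing $y$. Let $h^*$ be its Legendre transform. The inviscid potential is [19]

$$
\varphi^0(t,x_1,z)=\min_{\gamma(t)=x_1}\Big\{\varphi_0(\gamma(0),z)+\int_0^t\big(h^*(t',\dot\gamma)+W(t',\gamma,z)\big)dt'\Big\}. \tag{6}
$$

Minimizers solve

$$
\dot X=h_p(t,P),\qquad\dot P=\partial_1W(t,X,z), \tag{7}
$$

with $P=\partial_1\varphi_0(X,z)$ at the initial time.

*Proof of Theorem 3.1(i).* Adding $\varepsilon p^2$ to $h$ changes $y$ by $O(\varepsilon)$. Thus we may use (6), as long as we use no lower bound on $h_{pp}$.

Let $X(\xi,z)$ and $S(\xi,z)$ be the position and the cost at time $t$ of the characteristic starting at $\xi$. Then

$$
\varphi^0(t,x_1,z)=\min\{S(\xi,z):X(\xi,z)=x_1\}.
$$

For $x\in K$, only $(\xi,z)$ in a fixed box occur. The functions $X,S$ are holomorphic and uniformly bounded in a fixed neighbourhood of this box. Their $\eta$-entropy is therefore $O(\log^{d+1}(1/\eta))$ [18].

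Suppose $(X,S)$ and $(\tilde X,\tilde S)$ are $\eta$-close, and let $\xi$ be optimal for $\varphi^0$ at $x$. Since $\partial_1\tilde\varphi^0$ is bounded,

$$
\tilde\varphi^0(x)\le\tilde\varphi^0(\tilde X(\xi,z),z)+C\eta\le\tilde S(\xi,z)+C\eta\le\varphi^0(x)+C\eta .
$$

Exchange the two solutions, take $\eta=\varepsilon^2$, and apply (5). ∎

## 4. Estimates uniform in the viscosity

We now prove Theorem 3.1(ii). The value $\varphi(\tau,x_*)$ is essentially determined near the almost minimizing characteristics ending at $x_*$. We divide space into few charts on which these characteristics move regularly with $x_*$. We then differentiate the equation in coordinates that move with them.

### 4.1. A priori bounds

We modify $h$ by applying a Gevrey cutoff to its second derivative. Thus $c\le h_{pp}\le C$ and $|\partial_p^kh_{pp}|\le C^{k+1}(k!)^2$. Moreover $h$ remains analytic on a fixed interval, which we choose as large as needed below. Put

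$$
\mathcal L=\partial_t+h_p(t,y)\partial_1-\sigma\Delta .
$$

**Lemma 4.1.** *Let $0<\sigma\le1$. On bounded sets of $\operatorname{Re}x$, the function $\varphi(t,\cdot)$ is holomorphic and uniformly bounded for $|\operatorname{Im}x|<c\sigma$. On bounded real sets,*

$$
|\nabla\varphi|\le C,\qquad\nabla^2\varphi\le CI,\qquad|\varphi-\varphi^0|\le C\sigma\log(2/\sigma). \tag{8}
$$

*Proof.* Analyticity of $y$ follows from the usual Picard iteration on time intervals of length $c\sigma$, in the strips $|\operatorname{Im}x|<c\sqrt{\sigma(t-t')}$, as in [20]. On the first interval we use the analyticity of $y_0$. No regularity in time is needed. The claim passes to $\varphi$ because $\varphi(t,0,z)$ solves a heat equation with source $(\sigma\partial_1y-h(t,y)+W)|_{x_1=0}$.

In the rest of this proof, subscripts $1$ and $e$ denote directional derivatives. For large $C$, the weight $\Pi=e^{Ct}(1+x_1^2)^{1/2}$ satisfies $\mathcal L\Pi\ge\Pi$. For a unit vector $e$,

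$$
\mathcal L\varphi_e=W_e,\qquad\mathcal L\varphi_{ee}=W_{ee}-h_{pp}y_e^2 .
$$

The maximum principle gives $|\varphi_e|\le C\Pi$ and $\varphi_{ee}\le C\Pi$. It also gives $y_1\le C_0$, since $W_{11}$ is bounded.

Let $\omega=C_0+1-y_1$, so that $1\le\omega\le C/\sigma$. Direct calculation gives

$$
\mathcal L\omega\ge c\omega^2-C,\qquad(\mathcal L+h_{pp}y_1)\omega\ge-C\omega,\qquad(\mathcal L+h_{pp}y_1)y_e=W_{1e}.
$$

The last two relations imply $|y_e|\le C\omega$ by comparison. The first then implies $-\varphi_{ee}\le C(\omega+\Pi)$. It also gives

$$
\mathcal L\log\omega\ge\omega^{-1}\mathcal L\omega\ge c\omega-C.
$$

Since $\mathcal L\,\partial_\sigma\varphi=\Delta\varphi$ and $|\Delta\varphi|\le C(\omega+\Pi)$, comparison yields $|\partial_\sigma\varphi|\le C(\log\omega+\Pi)$. Integrate in $\sigma$. ∎

Let $L$ be a large integer. By (5), it suffices to cover all potentials on $K$ by $\exp(L^C)$ sets of diameter $CLe^{-L}$.

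For $\sigma\ge L^{-9}$, this follows from Lemma 4.1 by Taylor expansion on cubes of side $cL^{-9}$. By (8), the case $\sigma<e^{-L}$ reduces to $\sigma=e^{-L}$. From now on we assume

$$
e^{-L}\le\sigma\le L^{-9},\qquad\text{and set }M=4L^4 .
$$

In particular, $\sigma M^2$ is small.

Call a function *tame* if its derivatives of order $k\le2L$ are bounded by $L^{C(k+1)}$ at the points considered. Time derivatives are not included, and the loss of a bounded number of orders will be harmless. Gevrey functions are tame. By the Leibniz and Faà di Bruno formulas, tameness survives a bounded number of sums, products, compositions, averages, and divisions by functions bounded away from zero.

We also use the following elementary fact. Suppose that $A\ge2L$ and, for $1\le k\le k_{\max}\le 2L$,

$$
a_k\le A\sum_{\substack{i+k_1+\dots+k_j=k\\ i,j\ge0,\ 1\le k_l<k}}A^{i+j}a_{k_1}\cdots a_{k_j}. \tag{9}
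$$

Then $a_k\le G^{2k-1}$ with $G=A^7$. Indeed, each pair $(i,j)$ contributes at most $A^j$ terms and satisfies $2i+j\ge2$. By induction the right side is at most

$$
AG^{2k}\sum_{2i+j\ge2}(A^2/G)^{2i+j}\le4A^5G^{2k-2}\le G^{2k-1}.
$$

For example, (9) and Grönwall's lemma show that the flow of (7) is tame for initial values of size $L^C$.

### 4.2. Coordinates along backward characteristics

Fix $\tau\in[0,T]$. We extend the data in time as follows.

- On $[-1,0]$ take $h=p^2/2$ and $W=y_0^2/2-\sigma\Delta\varphi_0$, so that $\varphi=\varphi_0$ there.
- On $[\tau,\tau+\sigma]$ take $h=p^2/2$ and $W=0$.

The initial time is now $-1$, and $\varphi^0$ denotes the inviscid solution for these data. Lemma 4.1 still applies, with the data held fixed as the viscosity varies.

Fix $x_*=(x_{*1},z_*)\in K$ and put $s=\tau+\sigma-t$. Let $(X,P)(t,p)$ solve (7) with $z=z_*$ and terminal value $(x_{*1},p)$ at $s=0$. Define

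$$
j=X_p,\qquad A(t,p)=\int_t^{\tau+\sigma}\big(h^*(t',\dot X)+W(t',X,z_*)\big)dt',
$$

$$
q(t,p)=\nabla_z\varphi_0(X(-1,p),z_*)+\int_{-1}^t\nabla_zW(t',X,z_*)\,dt'.
$$

Then $A_p=-Pj$. The functions $j/s$, $j_p/s$, $P_p$, $q_p$ and $q_{pp}$ are bounded.

Let $B_0=\sup|y_0|+2(T+2)\sup|\partial_1W|$ and $B_1=(T+2)(B_0+1)$. We work on

$$
\mathcal D=\{(t,p,\zeta):-1\le t\le\tau,\ s|p|\le B_1,\ |\zeta|\le1\},
$$

where $\zeta\in\mathbb R^{d-1}$. Note that $s\ge\sigma$ there. With $m_*=\varphi^0(\tau+\sigma,x_*)$, set

$$
\chi=\varphi(t,X,z_*+\zeta)+A-q\cdot\zeta-m_*,\qquad
\Gamma=\chi+C_1\Big(\frac{|\zeta|^2}{s}+\sigma L\Big),\qquad R=\sqrt{\Gamma/\sigma}.
$$

The function $R$ measures how far a characteristic is from being minimizing.

Where $j\ne0$, equation (4) becomes

$$
\chi_t+Q(\delta)=\frac\sigma j\,\partial_p(P+\delta)+\sigma\Delta_\zeta\chi+W_2,\qquad
\delta=\frac{\chi_p+q_p\cdot\zeta}{j}=y-P. \tag{10}
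$$

Here $Q(\delta)=h(t,P+\delta)-h(t,P)-h_p(t,P)\delta$, and $W_2$ is the remainder after first-order Taylor expansion of $W(t,X,z_*+\zeta)$ in $\zeta$. We regard $\mathcal L$ as an operator in $(t,p,\zeta)$. This requires only local invertibility of $p\mapsto X$.

**Lemma 4.2.** *For $C_1$ large, $\Gamma\ge|\zeta|^2/s+\sigma L$ on $\mathcal D$. There is $c_0>0$ such that $\{\Gamma\le c_0\}$ avoids the lateral boundary of $\mathcal D$, and on this set:*

*(a) $|\nabla\varphi-(P,q)|^2\le C\Gamma/s$;*

*(b) $cs\le|j|\le Cs$;*

*(c) $\mathcal L(s^{-C}e^R)\ge0$.*

*Proof.* We first show that, for $s|p|\le2B_1$ and $|\eta|,|\zeta|\le2$,

$$
\varphi^0(t,X+\eta,z_*+\zeta)+A-m_*\ge P\eta+q\cdot\zeta-C(\eta^2+|\zeta|^2)/s. \tag{11}
$$

Let $\gamma$ be a minimizer for the value of $\varphi^0$ on the left. Let $P'$ be its final momentum and $q'$ the $z$-gradient of its cost. Lipschitz dependence in (7) gives

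$$
|q'-q|\le C_2(|P'-P|+|\eta|+|\zeta|).
$$

Construct a competitor for $m_*$ on the line $z=z_*$. It follows $\gamma+\beta$ until time $t$, where $\beta$ is a constant, and then follows $X(t',p)+(\eta+\beta)(\tau+\sigma-t')/s$. Taylor expansion of its cost gives

$$
m_*\le\varphi^0+P'\beta-q'\cdot\zeta+A-P(\eta+\beta)+C(\beta^2+\eta^2+|\zeta|^2)/s .
$$

The choice $\beta=-C_2|\zeta|\operatorname{sign}(P'-P)$ proves (11). Together with (8), this gives the lower bound for $\Gamma$.

(a) Combining (11) with (8), we obtain for every increment $\xi\in\mathbb R^d$ with $|\xi|\le1$

$$
((P,q)-\nabla\varphi)\cdot\xi\le C\Gamma+C|\xi|^2/s.
$$

Take $|\xi|=\sqrt{s\Gamma}$. We also get $s|p|\le sB_0+C\sqrt{s\Gamma}<B_1$ and $|\zeta|^2\le s\Gamma<1$, which excludes the lateral boundary.

(b) The linearization of (7) gives $|j|+|P_p|\ge c$. It also gives the claim when $s$ is below a small constant. For larger $s$, the condition $\Gamma\le c_0$ implies

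$$
\varphi^0(t,X,z_*)+A-m_*\le C\sqrt{c_0}.
$$

Suppose $|j(t,p)|\le\eta$, with $\eta$ small, and put $p_\pm=p\pm\eta$. Then $X(p_\pm)-X(p)=O(\eta^2)$. Since $A_p=-Pj$,

$$
A(p_\pm)-A(p)+P(p_\pm)(X(p_\pm)-X(p))=O(\eta^3).
$$

Apply (11) at $p_\pm$ to the points $(X(p)\pm\theta,z_*)$, add, and use the semiconcavity of $\varphi^0$. This yields

$$
(P(p_+)-P(p_-))\theta\le C(\theta^2+\eta^3+\sqrt{c_0}).
$$

We have $|P(p_+)-P(p_-)|\ge c\eta$. Taking $\theta$ to be a small multiple of $\pm\eta$ gives $c\eta^2\le C(\eta^3+\sqrt{c_0})$. This is false if first $\eta$ and then $c_0$ are chosen small enough.

(c) Put $\delta_0=q_p\cdot\zeta/j$. By (10),

$$
\mathcal L\chi=-Q(\delta)+Q'(\delta)(\delta-\delta_0)+\frac\sigma j\partial_p(P+\delta_0)+W_2 .
$$

By convexity, the first two terms have sum at least $-Q(\delta_0)$. Using (b) and $\sigma\le s$, we find

$$
\mathcal L\chi\ge-C(\sigma/s+|\zeta|^2/s^2).
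$$

Also $\mathcal L(|\zeta|^2/s)=|\zeta|^2/s^2-2(d-1)\sigma/s$. The constant in (b) is independent of $C_1$, so for $C_1$ large we get $\mathcal L\Gamma\ge-C\sigma/s$.

Since $R\ge1$, concavity of the square root gives $\mathcal LR\ge-C/s$. Part (a) gives $\sigma|\nabla_xR|^2\le C/s$. Now use $\mathcal Le^R=e^R(\mathcal LR-\sigma|\nabla_xR|^2)$. ∎

### 4.3. Construction of the charts

The total cost of a backward characteristic is

$$
\Phi(p,x_*)=\varphi_0(X(-1,p),z_*)+A(-1,p)\ge m_* .
$$

It attains the value $m_*$ on $I=\{p:(\tau+\sigma+1)|p|\le B_1\}$. It is holomorphic and bounded in a fixed neighbourhood of $[-B_1-2,B_1+2]\times K$.

Choose a real polynomial $\tilde\Phi$ of degree at most $CL$ with $|\Phi-\tilde\Phi|\le\sigma$ on a smaller complex neighbourhood. Define

$$
E(x_*)=\{p\in I:\tilde\Phi(p,x_*)\le\min_I\tilde\Phi(\cdot,x_*)+2\sigma M^2\}.
$$

At $t=-1$ we have $\chi=\Phi-m_*+O(|\zeta|^2)$. Hence

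$$
R(-1,p,\zeta)\le M\quad\Longrightarrow\quad p\in E(x_*). \tag{12}
$$

**Lemma 4.3.** *There are constants $n,k_0$ with the following property. For every $x_*\in K$ there are points $p_1<\dots<p_{2k}$ in $[-B_1-1,B_1+1]$, with $k\le k_0$ and consecutive distances at least $\sqrt\sigma$, such that the intervals $[p_i,p_{i+1}]$ with $i$ odd cover the $\sqrt\sigma$-neighbourhood of $E(x_*)$. For odd $i$ and $0\le l<n$,*

$$
(p_{i+1}-p_i)^n+(p_{i+1}-p_i)^l\,\big|\partial_p^l(\tilde\Phi-m_*)(p_i,x_*)\big|\le C\sigma M^2. \tag{13}
$$

*Proof.* At $t=-1$ we have $\Phi_p=j\,(y_0(X,z_*)-P)$. The second factor ranges over a bounded family of holomorphic functions of $p$, and its modulus at $p=B_1$ is at least $1$. By Montel's theorem there is $n\ge2$ such that, at every point of $[-B_1,B_1]$, one of its derivatives of order less than $n$ has modulus at least $c$.

On $E(x_*)$ we have $|j|\ge c$ by Lemma 4.2. Therefore

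$$
\max_{1\le l\le n}|\partial_p^l\tilde\Phi|\ge c
$$

on a fixed neighbourhood of $E(x_*)$. Cover $E(x_*)$ by boundedly many intervals on each of which one such derivative stays away from zero. Rolle's theorem bounds the number of components of $E(x_*)$. Finite differences bound their lengths by $C(\sigma M^2)^{1/n}$.

Enlarge the components by $\sqrt\sigma$ and fill the gaps shorter than $\sqrt\sigma$. Since $\Phi-m_*$ is nonnegative with bounded second derivative, its square root is Lipschitz. Hence $|\tilde\Phi-m_*|\le C\sigma M^2$ on the resulting intervals. Their Taylor polynomials of degree $n-1$ obey the same bound. Equivalence of norms on polynomials gives (13). ∎

Write $p_{i+1}-p_i=r_i\nu_i$, with $r_i$ a power of two and $1\le\nu_i\le2$. At most $L^C$ *types* $(k,r_1,\dots,r_{2k-1})$ occur. They satisfy $r_i\ge\sqrt\sigma/2$, and $r_i^n\le C\sigma M^2$ for odd $i$.

For each type, consider the set $\mathcal S$ of tuples $(x_*,m,p_1,(\nu_i),(\alpha_{il}))$ in a fixed large cube such that:

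- $x_*\in K$ and $1\le\nu_i\le2$;
- the resulting points $p_i$ lie in $[-B_1-1,B_1+1]$ and have the covering property of Lemma 4.3;
- $r_i^l\,\partial_p^l(\tilde\Phi-m)(p_i,x_*)=\sigma M^2\alpha_{il}$ for odd $i$ and $0\le l<n$.

By Lemma 4.3, the projections of these sets cover $K$. Their definition uses a bounded number of variables and polynomials of degree $O(L)$. By quantifier elimination [21], they are semialgebraic of complexity $L^C$, where complexity is the sum of the degrees in a defining formula.

We use the following result.

> **Parametrization theorem** [15]. A semialgebraic subset of $[0,1]^D$ of complexity $\beta$ is the union of the images of at most $(2\beta r)^{C_D}$ maps $G$ of class $C^r$, defined on open unit cubes of dimension at most $D$, with $|\partial^\alpha G|\le\alpha!$ for $|\alpha|\le r$.

Take $r=2L$. We obtain $L^C$ charts in total, and on each of them all entries of the tuple are tame functions of the chart variable $\lambda$.

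### 4.4. Regularity along the charts

**Proposition 4.4.** *On every chart, the directional derivatives of $\lambda\mapsto\varphi(\tau,x_*(\lambda))$ of order $1\le k\le L$ are bounded by $L^{Ck}$.*

*Proof.* Restrict the chart to a line $\lambda=\lambda_0+\mu e$ with $|e|=1$. All derivatives in $\mu$ are taken at $\mu=0$, and $R$ refers to the point $x_*(\lambda_0)$. Put

$$
\rho(t)=\sqrt{\sigma/s},\qquad\Omega_l=\{R<M-lL^3\}.
$$

*Step 1: local scaling.* Around a point $(t^\circ,p^\circ,\zeta^\circ)\in\Omega_1$, use the variables

$$
t'=\frac{t-t^\circ}{s^\circ},\qquad p'=\frac{p-p^\circ}{\rho^\circ},\qquad\zeta'=\frac{\zeta}{\sqrt{\sigma s^\circ}} .
$$

Its *box* is the backward parabolic cylinder of radius $1/M$ in these variables, truncated at $t=-1$. Its *double box* has radius $2/M$.

Define $R^0$ like $R$, with $\varphi^0$ in place of $\varphi$. By (8), $|R-R^0|\le C\sqrt L$. Lemma 4.2(a) and the inviscid version of (10) hold almost everywhere for $\varphi^0$. They give $|\nabla_{p',\zeta'}R^0|\le C$ and $|\partial_{t'}R^0|\le CR^0$. Thus $R$ varies by at most $C\sqrt L$ on a double box. In particular, a double box centred in $\Omega_{l+1}$ lies in $\Omega_l$.

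Put $\psi=\chi/\sigma$, $J=j/s^\circ$ and $D=(\psi_{p'}+q_p\cdot\zeta')/J$. Equation (10) becomes

$$
\psi_{t'}+D^2\!\int_0^1\!(1-\theta)h_{pp}(t,P+\theta\rho^\circ D)\,d\theta
=\frac{P_p+\partial_{p'}D}{J}+\Delta_{\zeta'}\psi+\frac{s^\circ}\sigma W_2. \tag{14}
$$

The last term is a quadratic form in $\zeta'$ with tame coefficients. By Lemma 4.2,

$$
c\le|J|\le C,\qquad|p|+|\zeta'|+|\nabla\psi|\le CM .
$$

Hence (14) is uniformly parabolic, and its coefficients are tame in $(p,\zeta',x_*)$.

We use Schauder estimates for coefficients that are Hölder in space and only measurable in time [22]. They bound the spatial $C^{2,1/2}$ norm on a box, uniformly in time, in terms of three quantities on the double box: the supremum of the solution, the $C^{1/2}$ norm of the source, and the $C^{2,1/2}$ norm of the initial datum if $t=-1$ is reached. By rescaling, the constant here is at most $L^C$.

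The gradient bound, the linear $C^{1,1/2}$ estimate and then the Schauder estimate show that $\nabla\psi$ has $C^{1,1/2}$ norm at most $L^C$ on boxes centred in $\Omega_1$.

*Step 2: moving coordinates.* Let $\Theta_0(\cdot,\mu)$ be the piecewise affine map that sends each $p_i(0)$ to $p_i(\mu)$ and has slope one outside the extreme points. Its other slopes are $\nu_i(\mu)/\nu_i(0)$, so they are tame.

Let $\omega$ be an even Gevrey probability density supported in $[-1,1]$. Define

$$
\Theta_1(t,\pi,\mu)=\int\Theta_0(\pi+\rho(t)\eta,\mu)\,\omega(\eta)\,d\eta,\qquad
\Theta=\Theta_1-\rho(t)\,\Theta_1(\tau,0,\mu).
$$

Then $\Theta(t,\pi,0)=\pi$. Since $\rho(\tau)=1$, also $\Theta(\tau,0,\mu)=0$.

On a box, the functions

$$
\Theta,\qquad\Theta_\pi,\qquad s\,\Theta_t/\rho
$$

are tame in $\mu$ and $\pi'=(\pi-p^\circ)/\rho^\circ$. Indeed, the last two are convolutions of the slope of $\Theta_0$ with fixed kernels at scale $\rho$, apart from the tame term $-\Theta_1(\tau,0,\mu)/2$.

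Now form $\chi$ with $x_*(\mu)$ in place of $x_*$ and $m(\mu)$ in place of $m_*$. Substitute $p=\Theta(t,\pi,\mu)$, and again call $\psi=\chi/\sigma$. This replaces $\partial_p$ by $\Theta_\pi^{-1}\partial_\pi$, and $\partial_t$ by $\partial_t-\Theta_t\Theta_\pi^{-1}\partial_\pi$. Therefore (14) takes the form

$$
\psi_{t'}=\mathcal F(t',\pi',\zeta',\mu,\nabla\psi,\nabla^2\psi), \tag{15}
$$

where $\mathcal F$ is tame for arguments of size $L^C$.

*Step 3: the initial datum is tame.* At $t=-1$ in $\Omega_0$, we have $\pi\in E(x_*(0))$ by (12). The convolution thus takes place inside one interval $[p_i(0),p_{i+1}(0)]$ with $i$ odd, where $\Theta_0$ is affine. Since $\rho(-1)\le2r_i$,

$$
\Theta=p_i(\mu)+r_i\eta\qquad\text{with }\eta\text{ tame}.
$$

Taylor's formula and the definition of $\mathcal S$ give

$$
\frac{\tilde\Phi(\Theta,x_*)-m}{\sigma}
=M^2\sum_{l<n}\frac{\alpha_{il}\eta^l}{l!}
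+\frac{r_i^n\eta^n}{\sigma}\int_0^1\frac{(1-\theta)^{n-1}}{(n-1)!}\,\partial_p^n\tilde\Phi(p_i+\theta r_i\eta,x_*)\,d\theta .
$$

This is tame because $r_i^n\le C\sigma M^2$. The remaining parts of $\psi$ at $t=-1$ are $(\Phi-\tilde\Phi)/\sigma$ and a quadratic form in $\zeta'$ with tame coefficients. Both are tame.

*Step 4: induction on the order.* Let $\psi_k=\partial_\mu^k\psi/k!$ at $\mu=0$. Lemma 4.1 and the chain rule give the crude bound

$$
|\psi_k|\le(L^C/\sigma)^{k+1}\le e^{3L^2}\qquad\text{on }\Omega_0,\quad 1\le k\le L. \tag{16}
$$

Let $a_k$ be the supremum of the spatial $C^{2,1/2}$ norms of $\psi_k$ on boxes centred in $\Omega_{2k+1}$.

At $\mu=0$, the linearization of (15) is $s^\circ\mathcal L$. So $s^\circ\mathcal L\psi_k$ is a sum of Taylor coefficients of $\mathcal F$, multiplied by products of first and second derivatives of $\psi_1,\dots,\psi_{k-1}$. On boxes centred in $\Omega_{2k-1}$, its $C^{1/2}$ norm is at most

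$$
b_k=L^C\sum_{\substack{i+k_1+\dots+k_j=k\\ i,j\ge0,\ 1\le k_l<k}}L^{C(i+j)}a_{k_1}\cdots a_{k_j}.
$$

By Step 3, the term with $i=k$ also bounds the initial datum.

Apply the maximum principle on $\Omega_{2k-1}$. We use Lemma 4.2(c), the bound (16) on the lateral boundary, and $\mathcal L\log(1/s)=1/s$. With $\bar s=T+2$, this gives

$$
|\psi_k|\le Cb_k\Big(1+\log\frac{\bar s}s\Big)+e^{3L^2}\Big(\frac{\bar s}s\Big)^{C}\exp\big(R-M+(2k-1)L^3\big).
$$

On $\Omega_{2k}$ the last term is at most $\exp(3L^2+CL-L^3)\le1$. Hence $|\psi_k|\le CLb_k$ there, and the Schauder estimate gives $a_k\le L^Cb_k$. The constants do not depend on $k$. By (9), $a_k\le L^{Ck}$.

Finally, $R(\tau,0,0)\le C\sqrt L$ by (8), so $(\tau,0,0)\in\Omega_{2L+1}$. At this point

$$
\sigma\psi=\varphi(\tau,x_*(\mu))-m(\mu).
$$

Since $m$ is tame, the proposition follows. ∎

*Proof of Theorem 3.1(ii).* The graph of $\varphi(\tau,\cdot)$ over $K$ is the union of the images of $L^C$ maps

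$$
\lambda\mapsto\big(x_*(\lambda),\varphi(\tau,x_*(\lambda))\big).
$$

Divide their domains into cubes of side $L^{-C}$. By Proposition 4.4, each map is within $e^{-L}$ of a polynomial of degree less than $L$ on each cube. After rescaling the cubes and rounding the coefficients, the whole list of polynomials is specified by $L^C$ bits.

Two potentials with the same list have graphs within Hausdorff distance $Ce^{-L}$. They are uniformly Lipschitz, so they differ by at most $Ce^{-L}$ on $K$. This is the covering required in Section 4.1, and it is uniform in $\tau,u,y_0$ and $\sigma$. Take $L$ to be a sufficiently large multiple of $\log(1/\varepsilon)$. ∎

## 5. Shocks that record the control

We prove Theorem 3.1(iii). For a nonconvex flux, characteristics can leave a shock tangentially [23]. The control is recorded in the times at which they leave.

*Step 1: reduction to one dimension.* The set of $e$ for which $e\cdot f''$ takes both signs is a nonempty open cone. It therefore contains an integer vector $k$. Inviscid solutions depending only on $k\cdot x$ solve

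$$
y_t+F(y)_x=u\quad\text{on }\mathbb T,\qquad F=k\cdot f,
$$

and this identification preserves $L^1$ distances.

After shifting $y$ and possibly replacing $k$ by $-k$, we have $F''<0$ on $(-r,0)$ and $F''>0$ on $(0,r)$. For $-r<\alpha<\beta<r$, put

$$
G(\alpha,\beta)=\int_\alpha^\beta(v-\alpha)F''(v)\,dv=(\beta-\alpha)F'(\beta)-F(\beta)+F(\alpha).
$$

Then $G<0$ if $\beta\le0$, and $G>0$ if $\alpha\ge0$.

If $G\le0$, the difference between $F$ and its chord has nonpositive slope at $\beta$. It is thus nonnegative on the convex part of $[\alpha,\beta]$, and hence on the concave part. So the jump from $\alpha$ to $\beta$ satisfies Oleinik's entropy condition.

At a zero of $G$ we have $\alpha<0<\beta$, the jump has speed $F'(\beta)$, and

$$
G_\alpha=F'(\alpha)-F'(\beta)>0,\qquad G_\beta=(\beta-\alpha)F''(\beta)>0 .
$$

The zero set is locally an analytic graph $\beta=\Sigma(\alpha)$ with $\Sigma'<0$.

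*Step 2: preparing a shock.* Take $y_0=-r/2+(r/8)\sin2\pi x$ and $u=0$ until a large time $t_0$. The flux is strictly concave on the range of $y_0$, so the solution tends uniformly to its mean [16].

The feet of the surviving characteristics therefore approach the zeros of the sine. Their Jacobian $1+tF''(y_0)y_0'$ is nonnegative. For large $t$ this excludes the compressive zero, and the Jacobian is positive near the other zero. Hence $y(t_0)$ has an isolated upward jump, and its two sides extend analytically across it.

For $t\ge t_0$ take the reference control $\bar u=\Lambda$, with $\Lambda$ large, and let $U=[0,2\Lambda]$. For any control write $w=\int_{t_0}^tu$. The two sides evolve as $Z_\pm+w$, where

$$
\partial_tZ_\pm+F'(Z_\pm+w)\partial_xZ_\pm=0.
$$

For $t-t_0\le3r/(4\Lambda)$, these solutions are classical on a fixed neighbourhood of the jump, with first derivatives bounded independently of $\Lambda$.

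Let $\gamma$ be the Rankine–Hugoniot curve between them. Along $\gamma$, the quantity $G$ is negative at $t_0$ and would be positive at $t_0+3r/(4\Lambda)$. Let $t_1$ be its first zero, and fix $T>t_1$ close to $t_1$.

*Step 3: the emitted fan.* On $[t_1,T]$ allow any continuous control with $\Lambda/2\le u\le2\Lambda$. Continue the shock by

$$
\dot\gamma=F'(\Sigma(y_-)),\qquad y_-=Z_-(t,\gamma)+w,
$$

and put $z_*(t)=\Sigma(y_-)-w$. For large $\Lambda$ we have $\dot y_-\ge0$, so $\dot z_*\le-\Lambda/2$. Let $s(z)$ be the inverse of $z_*$.

At time $s(z)$ the shock emits a characteristic carrying the value $y=z+w$. Its position is

$$
X(t,z)=\gamma(s(z))+\int_{s(z)}^tF'(z+w(t'))\,dt'.
$$

The emission is tangential, so the boundary terms cancel on differentiation:

$$
X_z(t,z)=\int_{s(z)}^tF''(z+w(t'))\,dt'>0\qquad(t>s(z)). \tag{17}
$$

These characteristics fill a fan to the right of $\gamma$, and the fan joins $Z_++w$ continuously. The only jump satisfies the Rankine–Hugoniot and Oleinik conditions. By uniqueness and finite propagation speed, this is the entropy solution near the shock.

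*Step 4: writing $n$ bits.* Divide the middle third of $[t_1,T]$ into $n$ cells $[\tau_i,\tau_i+\eta]$. Choose $\Psi\in C_c^\infty(0,1)$ with zero mean and $\Psi=1$ on $[1/4,1/2]$. For $\theta\in\{-1,1\}^n$, put

$$
w_\theta=\bar w+\alpha\eta\sum_i\theta_i\Psi\Big(\frac{t-\tau_i}\eta\Big).
$$

Bars refer to the reference control, and $\alpha>0$ is a small constant. The controls $\dot w_\theta$ are allowed in Step 3.

The perturbation $w_\theta-\bar w$ is $O(\eta)$ and its primitive is $O(\eta^2)$. Its integral against a Lipschitz function over any interval is therefore $O(\eta^2)$. Taylor expansion and Grönwall's lemma show that the characteristics of $Z_-$, the function $Z_-$ and the curve $\gamma$ change by $O(\eta^2)$. Consequently

$$
z_{*,\theta}=\bar z_*+(\Sigma'(\bar y_-)-1)(w_\theta-\bar w)+O(\eta^2).
$$

Let $I_i=\bar z_*(\tau_i+\eta[1/3,5/12])$. These intervals are disjoint and have length at least $c\eta$. For $z\in I_i$, small $\alpha$ and large $n$, the time $s_\theta(z)$ lies in $\tau_i+\eta[1/4,1/2]$. It follows that $s_\theta(z)-\bar s(z)$ has the sign of $-\theta_i$ and modulus at least $c\eta$.

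By (17),

$$
\partial_z(X_\theta-X_{\theta'})(T,z)=\int_{s_\theta(z)}^{s_{\theta'}(z)}F''(z+\bar w)\,dt+O(\eta^2).
$$

If $\theta_i\ne\theta_i'$, this has constant sign and modulus at least $c\eta$ on $I_i$. Hence

$$
\int_{I_i}|X_\theta-X_{\theta'}|(T,z)\,dz\ge c\eta^3 .
$$

All controls have the same $w(T)$, and for large $n$ the points involved lie inside both fans. These integrals thus measure disjoint parts of the area between the two final profiles.

By the Gilbert–Varshamov bound, there are $e^{cn}$ sign vectors that differ pairwise in at least $n/4$ places. Their final states are at $L^1$ distance at least $cn\eta^3\ge cn^{-2}$. Take $n$ to be a small multiple of $\varepsilon^{-1/2}$. By (3), the separation persists for $\sigma\le c\varepsilon^2$. ∎

## 6. Error estimates and cardinality of the pruned tree

**Theorem 6.1.** *Under the assumptions of Section 2, the algorithm of Section 2.1 satisfies*

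$$
|v(y_0)-V^0(y_0)|\le C\Delta t
$$

*for every $\sigma\in[0,1]$. The control read from the tree has cost at most $v(y_0)+C\Delta t$. Moreover:*

*(i) If $f$ is directionally convex and $\sigma=0$, then $|\mathcal T|\le\exp(C\log^{d+1}N)$.*

*(ii) If $f$ is directionally convex and $f''$ never vanishes, then $|\mathcal T|\le\exp(C\log^\kappa N)$ for all $\sigma\in[0,1]$.*

*(iii) If $f$ is not directionally convex, take the data of Theorem 3.1(iii). Then $|\mathcal T|\ge\exp(c\sqrt N)$ for large $N$ and $\sigma\le cN^{-2}$.*

*(iv) For the data in (iii), let $\ell=0$, let $\varepsilon$ be small and let $\sigma\le c\varepsilon^2$. Suppose a deterministic algorithm accesses $g$ by point evaluations and computes $v(y_0)$ within $\varepsilon$ for every $1$-Lipschitz $g$. Then it needs at least $\exp(c\varepsilon^{-1/2})$ evaluations in the worst case.*

*Proof.* Each sequence in $U_N^N$ determines a path in the pruned tree. The exact states attached to its nodes follow (1), with a jump of at most $3\varepsilon_{\mathcal T}/2$ at each step. By (2), the nodes lie within $CN\varepsilon_{\mathcal T}\le C\Delta t$ of the true trajectory. By Lemma 2.1, the cost of the path differs from the true cost by $O(\Delta t)$.

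Conversely, average any admissible control over the time steps and round it to $U_N$. By Lemma 2.1 and (2), the trajectory changes by $O(\Delta t)$. By Jensen's inequality, the cost increases by at most $C\Delta t$. This proves both error estimates.

The exact states of the retained nodes at one level are more than $\varepsilon_{\mathcal T}/2$ apart. Therefore

$$
|\mathcal T|\le(N+1)\exp H(\mathcal R_\sigma,\varepsilon_{\mathcal T}/4).
$$

Theorem 3.1 gives (i) and (ii).

The first two paragraphs also show that the last level is a $C\Delta t$-net of all final states. Theorem 3.1(iii), with $\varepsilon$ a sufficiently large multiple of $\Delta t$, gives (iii).

For (iv), choose $\exp(c\varepsilon^{-1/2})$ final states $y_\theta$ that are more than $6\varepsilon$ apart. The costs

$$
g_\theta(y)=-\max\{0,\,3\varepsilon-\|y-y_\theta\|_1\}
$$

are $1$-Lipschitz, have disjoint supports, and give the value $-3\varepsilon$. When run on $g=0$, the algorithm must evaluate $g$ in each support. Otherwise it would return the same answer for $g=0$ and for some $g_\theta$. ∎

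**Remark 6.1.** If $U_N$ is a grid with polynomially many points, the numbers of PDE solves and distance evaluations in (i) and (ii) are also quasi-polynomial. The theorem remains true when pruning and solver accuracy are measured in $L^2$, because $\|\cdot\|_1\le\|\cdot\|_2\le C\|\cdot\|_1^{1/2}$ on bounded states.

**Remark 6.2.** The equation in the second test of [3], read as

$$
y_t=\sigma\Delta y+y(\partial_1y+\partial_2y)+uy,
$$

has flux $-\frac12y^2(1,1)$. With periodic boundary conditions it falls under (ii). In contrast, the flux $(\frac12y^2,\frac12y^2+\delta y^3)$ falls under (iii) for every $\delta\neq0$. So does the Buckley–Leverett flux in one dimension.

## 7. Conclusions and future works

For periodic inviscid scalar conservation laws with analytic data and additive and bilinear controls, directional convexity of the flux decides whether the pruned tree is always quasi-polynomial. Among fluxes whose second derivative never vanishes, the same criterion decides whether this holds uniformly in the viscosity. Shocks therefore need not prevent effective pruning, even though they prevent fast convergence of POD. In the hard cases, the obstruction is a shock that emits characteristics and so stores the past of the control.

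Several questions remain open. The exponent $\kappa$ depends on the data, and we have not estimated it. Our viscous proof excludes directionally convex fluxes whose second derivative has zeros. It also excludes nonlinear reaction terms and the Dirichlet conditions used in [3]. Since a boundary can emit characteristics too, we expect the classification to change in its presence.
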